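# Sign-Alignment Masks Accelerate Single-Sample Momentum for Every Feature Correlation: $\kappa^{4/5}$ versus $\kappa$ in Noisy Gaussian Regression at Fixed Dimension and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious optimizers and MGUP rescale each coordinate of a momentum step according to its agreement with the current stochastic gradient. We prove that such a mask can reduce the number of samples by a polynomial factor. Consider Gaussian linear regression with standardized features, label noise and one sample per step. Fix the dimension, initial risk, accuracy and confidence. For **every** correlation matrix, with condition number $\kappa$, momentum with a two-level sign mask and suitable constant hyperparameters reaches the target in $O(\kappa^{4/5})$ steps. On the same problem, from a worst-case start and at a small constant accuracy, unmasked heavy-ball and Nesterov momentum need $\Omega(\kappa)$ steps for all constant hyperparameters and all fixed diagonal preconditioners.

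The upper bound also covers a class of non-Gaussian noises, and masked Adam with a slow, warm-started second moment. For masked heavy-ball momentum it improves to $\tilde O(\sqrt\kappa)$ when the spectrum has two clusters. On one such noisy quadratic, every layer-wise mask with values in a fixed positive interval needs $\tilde\Omega(\kappa)$ steps to make the average risk small.

## 1 Introduction

Cautious Optimizers [2] skip the coordinates in which momentum and gradient disagree. MGUP [1] gives a large step to well-aligned coordinates and a small step to the others. Both report faster training than the optimizer they modify.

Their theory does not explain this gain. The stochastic bounds in [1] have the usual order of the base method and do not depend on how the mask is selected. The comparison in [2] is deterministic and local, and a strict improvement in rate is listed there as future work. One explanation offered in [1] is that the mask enlarges the average step, but retuning the base optimizer would do that too. This leaves the following question.

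> *With stochastic gradients, can an alignment mask achieve a speedup that no choice of learning rate and momentum reproduces? Must the mask act within a layer to do so?*

We study this question for least squares at batch size one, where ordinary momentum is known not to help [6, 7, 10]. The main difficulty is that the mask acts on coordinates, while the dynamics decouple only in the eigenbasis. The mask can therefore move the noise of sharp directions into flat ones. We control this transfer without any assumption on the eigenvectors or the shape of the spectrum, and without a large-dimension limit.

The results below concern constant hyperparameters, with dimension, initial risk, accuracy and confidence fixed.

- **A speedup for every correlation matrix.** On standardized noisy Gaussian regression, any two-level sign mask needs $O(\kappa^{4/5})$ samples (Theorem 4.1). Unmasked momentum needs $\Omega(\kappa)$ from a worst-case start (Theorem 4.3).
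- **A square-root rate for two clusters.** If the eigenvalues form one sharp and one flat cluster, $\tilde O(\sqrt\kappa)$ samples suffice, whatever the eigenvectors (Theorem 4.2).
- **A separation from layer-wise masks.** On a ten-dimensional noisy quadratic, a scalar mask with values in a fixed positive interval needs $\tilde\Omega(\kappa)$ steps to reach small average risk, whatever rule selects it (Theorem 4.4).

## 2 Related Work

We minimize $f(x)=\frac12R(x)$, where
$$R(x)=x^\top Hx,\qquad H\succ0.$$
The minimizer has been translated to the origin. Write $\mu=\lambda_{\min}(H)$ and $\kappa=1/\mu$. For a correlation matrix, $\kappa$ is within a factor $d$ of the usual condition number.

**Alignment methods.** Besides [1, 2], Magma [3] uses alignment to scale randomly selected blocks, and AGAM [4] uses it to gate the momentum of each tensor. Both give stationarity bounds. Grams [5] combines the sign of the gradient with the magnitude of the momentum.

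**Momentum with small batches.** Kidambi et al. [6] and Liu and Belkin [7] give regression problems on which heavy-ball and Nesterov momentum do not improve on SGD. Related results hold in high-dimensional limits [8], for sample complexity on quadratics [9], and for the mean-square contraction rate on arbitrary Gaussian spectra [10]. Theorem 4.3 is a finite-time, in-probability version of this known obstruction. We include it so that the upper and lower bounds use the same criterion.

Accelerated SGD [11] obtains square-root dependence on $\kappa$ through a separately tuned gradient step. We do not improve on that algorithm. Our subject is what the mask alone achieves.

**Techniques.** That a cautious mask dissipates the total energy is due to [2]. Its mean effect here resembles Hessian-driven damping [12]. Our filtered energy interpolates between the usual energy and an $H^{-1}$-weighted potential of the kind used in [11]. The main correction term borrows the monotonicity idea behind Zames–Falb multipliers [13], and the others follow the method of hypocoercivity [14].

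## 3 The Masked Method

Fix $\alpha>\gamma\ge0$ and $\epsilon_A\in[0,1]$. Start from $x_0$, $m_0=0$ and a positive vector $w_0$. Iteration $t$ has three steps.

▶ **Step 1: Update the moments.** Draw a stochastic gradient $g_t$ at $x_t$, and set
$$m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad w_{t+1}=\beta_2w_t+(1-\beta_2)\,g_t\odot g_t .$$

▶ **Step 2: Test the alignment.** Set $\phi_{t,i}=\alpha$ if $m_{t+1,i}\,g_{t,i}>0$, and $\phi_{t,i}=\gamma$ otherwise.

▶ **Step 3: Move.** With $P_{t+1}=\operatorname{diag}(\sqrt{w_{t+1}}+\epsilon_A)^{-1}$, set
$$x_{t+1}=x_t-\eta P_{t+1}(\phi_t\odot m_{t+1}).$$

This is masked Adam with a warm-started second moment and no bias correction. Taking $\beta_2=1$ freezes the preconditioner. We call the case $P_t\equiv I$ *masked heavy-ball momentum*.

The levels $(\alpha,\gamma)=(2,\frac12)$ give the sign rule that [1] calls Cautious-MGUP. The choice $\gamma=0$ gives the mask of [2] without its rescaling factor.

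**Remark 3.1.** Let $\rho=\frac{\alpha-\gamma}{\alpha+\gamma}\in(0,1]$. When $g$ has no zero entry,
$$\phi\odot m=\tfrac{\alpha+\gamma}{2}\big(m+\rho\,|m|\odot\operatorname{sign}g\big).\tag{1}$$
The mask thus adds a Grams step to the momentum step. Noise smooths the sign, so on average this is a gradient step with a state-dependent diagonal step size. It damps the sharp directions much more than the flat ones.

**Remark 3.2.** The top-half ranking rule of [1] coincides with Step 2 when at least half of a layer's coordinates have identically zero gradient. Zero padding always arranges this. We make no claim about the ranking rule without padding.

## 4 Convergence Analysis

**Assumption 4.1.** We have $\|H\|\le L$ and $\mu\le1$. A query at $x$ returns a fresh $g$ with mean $G=Hx$ and, almost surely, no zero entry. There are $C^2$ functions $k_1,\dots,k_d$ such that, for each $r$, the following hold with a constant $\Gamma=\Gamma(r)$ whenever $R(x)\le r$.

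1. $\mathbb E\exp(\|H^{-1/2}g\|/\Gamma)\le2$.
2. The mean signs $S_i=\mathbb E\operatorname{sign}g_i$ satisfy $G_iS_i\ge G_i^2/\Gamma$ and $|S_i-k_i(R(x))G_i|\le\Gamma G_i^2$.
3. On $[0,r]$, we have $1/\Gamma\le k_i\le\Gamma$ and $|k_i'|,|k_i''|\le\Gamma$.

Two families satisfy this assumption uniformly in $\kappa$.

▶ **Standardized Gaussian regression.** Let $H_{ii}=1$ and $g=a(a^\top x+\xi)$, where $a\sim N(0,H)$ and $\xi\sim N(0,1)$ are independent. Then $R$ is the excess risk in units of the label-noise variance. The Gaussian sign-correlation formula gives
$$S_i=\tfrac2\pi\arcsin\big(G_i/\sqrt{1+R(x)}\big).$$
The assumption holds with $k_i(R)=\frac2\pi(1+R)^{-1/2}$, $L=d$, and $\Gamma(r)$ depending only on $d$ and $r$.

▶ **Additive noise.** Let $g=Hx+z$, where $\mathbb Ez=0$ and $\|H^{-1/2}z\|$ is subexponential. Suppose each $z_i$ has median zero and a Lipschitz density that is positive at zero, with uniform constants. Then $k_i$ is twice the density at zero. One example is $z\sim N(0,H)$ with $H_{ii}=1$.

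Write $\bar R_T=\frac1T\sum_{t<T}R(x_t)$.

**Theorem 4.1 (every Hessian).** Let Assumption 4.1 hold, with $R(x_0)\le R_0$ and $w_0\in[1/\Gamma_0,\Gamma_0]^d$. For $\varepsilon,\delta\in(0,1)$ there are $c_0\in(0,1)$ and $N\ge1$, depending only on $d,L,\Gamma(\cdot),\Gamma_0,\alpha,\gamma,R_0,\varepsilon,\delta$, with the following property. Set
$$\eta=\frac{2\kappa^{1/5}}{\alpha+\gamma},\qquad 1-\beta=c_0^3\kappa^{-4/5},\qquad 0\le1-\beta_2\le c_0(1-\beta).$$
Then at $T=\lceil N/(1-\beta)\rceil=O(\kappa^{4/5})$,
$$\Pr\big(R(x_T)\le\varepsilon\ \text{ and }\ \bar R_T\le\varepsilon\big)\ge1-\delta.\tag{2}$$

**Theorem 4.2 (two clusters).** Let Assumption 4.1 hold, with $R(x_0)\le R_0$. Suppose the spectrum of $H$ lies in $[\mu,\Lambda\mu]\cup[1/\Lambda,L]$. Then masked heavy-ball momentum with suitable constant $\eta,\beta$ satisfies (2) at some $T\le C\sqrt\kappa\log^2(e\kappa)$. The constant $C$ depends only on $\Lambda$ and the parameters listed in Theorem 4.1.

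In particular, Theorem 4.2 covers every standardized Gaussian regression in dimension two.

**Theorem 4.3 (no mask).** There are absolute constants $c,\varepsilon_*>0$ with the following property. Take any standardized Gaussian regression, and let $Hx_0=\mu x_0$ and $R(x_0)=1$. Fix any $\eta>0$, $\beta\in[0,1)$ and positive diagonal $P$. Run either
$$x_{t+1}=x_t-\eta Pm_{t+1}\qquad\text{or}\qquad x_{t+1}=x_t-\eta P\big(\beta m_{t+1}+(1-\beta)g_t\big).$$
If $\Pr(R(x_T)\le\varepsilon_*)\ge\frac12$, then $T\ge c\kappa$.

**Remark 4.1.** Take $\beta_2=1$, $R_0=1$ and $\varepsilon=\varepsilon_*$. In fixed dimension, Theorems 4.1 and 4.3 give a speedup of order at least $\kappa^{1/5}$, uniformly over all correlation matrices. The masked method tolerates a learning rate that tends to infinity with $\kappa$, so the gain is not a constant enlargement of the step.

**Theorem 4.4 (layer-wise masks).** Let $\kappa\ge2$, and let $H$ consist of five diagonal blocks $\begin{pmatrix}1&1-\mu\\1-\mu&1\end{pmatrix}$. Let $g=Hx+H^{1/2}\xi$ with $\xi\sim N(0,I_{10})$, and let $Hx_0=\mu x_0$ and $R(x_0)=1$. Fix any $\eta>0$ and $\beta\in[0,1)$, and run
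$$x_{t+1}=x_t-\eta\phi_tm_{t+1}.$$
Here $\gamma>0$, and the scalar $\phi_t\in[\gamma,\alpha]$ may depend arbitrarily on the history, including $g_t$. If $\Pr(\bar R_T\le\frac1{20})\ge\frac12$, then $T\ge c\kappa/\log(e\kappa)$, where $c>0$ depends only on $\alpha/\gamma$.

**Remark 4.2.** Theorem 4.2 applies to this instance. Choosing the levels coordinate by coordinate therefore changes the complexity from $\tilde\Omega(\kappa)$ to $\tilde O(\sqrt\kappa)$.

## 5 Conclusion

A coordinate-wise sign mask gives single-sample momentum a polynomial speedup on every sufficiently ill-conditioned standardized Gaussian regression with label noise, at fixed dimension and accuracy. Layer-wise masks bounded away from zero cannot give the same guarantee on noisy quadratics.

The results have several limitations. The objectives are quadratic, and the constants are not optimized. We do not know whether $4/5$ is the best exponent valid for all Hessians. The lower bounds do not cover unrestricted learning-rate schedules or an adaptive preconditioner.

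# Appendix

- Appendix A constructs the Lyapunov function for Theorem 4.1.
- Appendices B and C prove the upper bounds.
- Appendices D and E prove the lower bounds.

## A Acceleration Lemmas

### A.1 Definition

Set
$$\lambda=c_0\kappa^{-1/5},\qquad s=\lambda^{3/2},\qquad\theta=c_0^{3/2}\kappa^{-1/2}.$$
Then $1-\beta=s\theta$, $\ \eta\frac{\alpha+\gamma}2=s/\theta$, $\ \theta\le s\le\lambda\le c_0$ and $\lambda^{5/2}=c_0\theta$.

Until Lemma A.3 we take $P_t=I$. With $v=-m/\theta$, identity (1) gives
$$v^+=(1-s\theta)v-sg,\qquad x^+=x+s\big(v^+-\rho|v^+|\odot\operatorname{sign}g\big).\tag{3}$$

Define the energy, the mean effect of the mask, and its dissipation:
$$E=\tfrac12(R+\|v\|^2),\qquad e_i=\rho|v_i|S_i,\qquad D=\sum_i|v_i|G_i^2.$$
The derivative of a function $F$ along the mean frictionless motion is
$$\mathcal LF=\langle\nabla_xF,v-e\rangle-\langle\nabla_vF,G\rangle.$$

Fix $M\ge3$. All estimates are on the set $\{E\le2M\}$. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, may depend on $M$ and the parameters listed in Theorem 4.1. They do not depend on $H$ or $c_0$. We take $c_0$ sufficiently small.

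Let $b_i=\rho k_i(R)$. Assumption 4.1 gives
$$\mathcal LE=-\langle G,e\rangle\le-cD,\qquad|e_i|\lesssim|v_i||G_i|,\qquad\big|e_i-b_i|v_i|G_i\big|\lesssim|v_i|G_i^2.\tag{4}$$
We have $\mathcal LR=2\langle G,v-e\rangle$, and $\sum_i|v_i||G_i|\lesssim\sqrt D$ by Cauchy–Schwarz. Hence
$$\|e\|+|\mathcal Lb_i|\lesssim\sqrt D.\tag{5}$$

We split the energy smoothly at curvature $\lambda$. Let $W=\lambda(H+\lambda I)^{-1}$ and $Q=I-W$, so that $WH=\lambda Q$. Put
$$u=Wv,\qquad q=Qv,\qquad p=WG=\lambda Qx,$$
$$V=\tfrac12(x^\top WHx+v^\top Wv),\qquad U=E-V,\qquad Y=U+\lambda.$$
Diagonalizing $H$ shows that
$$\|G\|^2\lesssim U,\qquad\|q\|^2\le2U,\qquad\|p\|^2\le2\lambda U,\qquad\|p\|\le Y.\tag{6}$$
Direct differentiation gives
$$\mathcal Lu=-p,\qquad\mathcal Lq=p-G,\qquad\mathcal Lp=\lambda(q-Qe),\qquad\mathcal LV=-\langle p,e\rangle.$$

The filtered energy $V$ receives little noise, but the mask can increase it. We correct for this with three terms. Let $\psi(z)=z|z|/2$, applied entrywise, and let $h=\psi(v)-\psi(u)$. Define
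$$F_1=-\sum_ib_ip_ih_i,\qquad F_2=\lambda^{-1/2}\langle u,\psi(p)\rangle,\qquad F_3=\lambda^{-1}\langle p,q-u\rangle.$$

### A.2 Lemma A.1

**Lemma A.1.** There is $c_1>0$ with the following property. For $1\le K\le\lambda^{-1/2}$, the function $\tilde V=V+F_1+c_1F_2+KsF_3$ satisfies
$$\mathcal L\tilde V\le-KsY+CYD+CK^3\lambda^{5/2},\qquad|\tilde V-V|\lesssim K\sqrt\lambda\,Y.$$
Moreover, $\tilde V-V$ is $C^{1,1}$. Its gradient is $O(Y)$, and so are its second directional derivatives, which exist almost everywhere on each segment. All constants are independent of $K$.

*Proof.* Write $h_i=\varpi_iq_i$, where
$$\varpi_i=\int_0^1|u_i+tq_i|\,dt\in\Big[\tfrac14(|u_i|+|v_i|),\ \tfrac12(|u_i|+|v_i|)\Big].$$
Set $A=\sum_i|u_i|p_i^2$ and $B=\lambda\sum_i\varpi_iq_i^2$. Since $|u_i|,|q_i|\le4\varpi_i\lesssim1$,
$$\|h\|^2\lesssim B/\lambda,\qquad\lambda\sum_i|u_i|q_i^2\le4B,\qquad\lambda\|q\|_3^3\le4B.$$

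*First correction.* Using $\mathcal Lh_i=-|v_i|G_i+|u_i|p_i$, we obtain
$$\begin{aligned}\mathcal L(V+F_1)={}&-\sum_ib_i\big(|u_i|p_i^2+\lambda q_ih_i\big)-\sum_ip_i\big(e_i-b_i|v_i|G_i\big)\\&+\lambda\sum_ib_i(Qe)_ih_i-\sum_i(\mathcal Lb_i)p_ih_i.\end{aligned}$$
The first sum contributes at most $-c(A+B)$. By (4)–(6), the other three are $O(YD)$, $O(\sqrt{\lambda DB})$ and $O(\sqrt{UDB})$. Young's inequality yields a constant $c_1>0$ with
$$\mathcal L(V+F_1)\le-2c_1(A+B)+CYD.$$

*Second correction.* We have
$$\begin{aligned}\mathcal LF_2&=-\tfrac12\lambda^{-1/2}\|p\|_3^3+\sqrt\lambda\sum_iu_i|p_i|(q-Qe)_i\\&\stackrel{(\circ)}\le-\tfrac12\lambda^{-1/2}\|p\|_3^3+2\sqrt{AB}+C\sqrt{\lambda AD}\\&\stackrel{(\star)}\le-\tfrac12\lambda^{-1/2}\|p\|_3^3+\tfrac32(A+B)+C\lambda D,\end{aligned}$$
where $(\circ)$ uses Cauchy–Schwarz and (5), and $(\star)$ uses Young's inequality. With $\nu^2=\|q\|^2+\|p\|^2/\lambda$, it follows that
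$$\mathcal L(V+F_1+c_1F_2)\le-c\lambda\nu^3+CYD.$$

*Third correction.* Since $2U=\langle q,v\rangle+\lambda^{-1}\langle p,G\rangle$,
$$\mathcal LF_3=\langle q-Qe,q-u\rangle+\lambda^{-1}\langle p,2p-G\rangle=2\nu^2-2U-\langle e,(Q-W)q\rangle.$$
Here $\|e\|\lesssim\|G\|\lesssim\sqrt U$, so $\mathcal LF_3\le-U+C\nu^2$. The drift bound now follows from $s\lambda=\lambda^{5/2}$ and
$$\sup_{\nu\ge0}\big(CKs\nu^2-c\lambda\nu^3\big)\lesssim K^3s^3/\lambda^2=K^3\lambda^{5/2}.$$

*Size and derivatives.* By (6), $|F_1|+|F_2|\lesssim\sqrt\lambda\,U$ and $Ks|F_3|\lesssim K\sqrt\lambda\,Y$.

Both $F_1$ and $KsF_3$ are inner products of $p$ with a vector field whose value and first two derivatives are bounded. The map $x\mapsto p$ is linear with norm at most $\lambda$. So their first and second derivatives are $O(\lambda+\|p\|)=O(Y)$.

For $F_2$, the first derivatives are $O(\lambda^{-1/2}\|p\|^2+\sqrt\lambda\|p\|)$ and the second are $O(\sqrt\lambda\|p\|+\lambda^{3/2})$. These are also $O(Y)$. ∎

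### A.3 Lemma A.2

It remains to absorb the term $CYD$. We do this by mixing in the total energy with a weight of order $Y$. For constants $J,K\ge1$, define
$$Z=E-\tilde V+\lambda,\qquad\chi(z)=J^{-1}\log(1+Jz),$$
$$\Psi=E-\chi(Z),\qquad\Phi=\Psi+\tfrac\theta2\langle x,v\rangle.$$
For small $c_0$, Lemma A.1 gives $Y/2\le Z\le2Y$.

Let $X=\|H^{-1/2}g\|$, and call a draw *regular* if $X\le s^{-1/2}$. The *truncated chain* follows the algorithm on regular draws and stays put otherwise. By Assumption 4.1,
$$\mathbb E\big[(1+X)\mathbf 1_{\{X>s^{-1/2}\}}\big]\lesssim\exp(-c/\sqrt s).\tag{7}$$
Below, $\Delta$ denotes one increment of the truncated chain, and $\mathbb E$ is conditional on the current state.

**Lemma A.2.** There are constants $J,K$ such that, for small $c_0$ and $E\le M$,
$$\mathbb E\Delta\Phi\le-(1-\beta)\big(\tfrac12E-Cc_0\big).\tag{8}$$

*Proof.* We have $d\Psi=\chi'(Z)(JZ\,dE+d\tilde V)$. By (4), a large $J$, independent of $K$, makes $JZ\mathcal LE$ cancel the term $CYD$ in Lemma A.1. Since $c\le\chi'(Z)\le1$,
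$$\mathcal L\Psi\le-cKsY+CK^3\lambda^{5/2}.\tag{9}$$

We now show that the discretization error is $O(s^2Y)$, with a constant independent of $K$.

*Second-order terms.* Let $\ell=s(1+X)$. On a regular draw, $\|\Delta x\|+\|\Delta v\|\lesssim\ell\lesssim\sqrt s$. The segment from the old state to the new one therefore lies in $\{E\le2M\}$. Since $\sqrt U$ is a seminorm and $s\le\lambda$, the value of $Y$ on this segment is at most a constant times its initial value.

Use dots for derivatives along the segment. Then
$$\ddot\Psi=\chi'(Z)\big(JZ\ddot E+\ddot{\tilde V}\big)-\chi''(Z)\dot Z^2.$$
Clearly $\ddot E\lesssim\ell^2$. Since $g^\top Wg\le\lambda X^2$ and $\theta^2\le\lambda$,
$$\ddot V=\lambda\,\Delta x^\top Q\Delta x+\Delta v^\top W\Delta v\lesssim\lambda\ell^2.$$
Also $\nabla Z=(QG,q)+O(Y)=O(\sqrt Y)$. Together with Lemma A.1, these bounds give $|\ddot\Psi|\lesssim Y\ell^2$. The Taylor remainder thus has expectation $O(s^2Y)$.

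*First-order terms.* Without truncation, (3) gives
$$\mathbb E\Delta v=-s\theta v-sG,\qquad\mathbb E\Delta x=s(v-e)+O(s^2).$$
The gradients of $\Psi$ and $\theta\langle x,v\rangle$ are bounded, because $\theta\|x\|\lesssim1$. By (7), truncation therefore contributes $O(s^2Y)$.

Since $\nabla_xV=p$, Lemma A.1 gives $\nabla_x\Psi=O(Y)$. It also gives $\langle\nabla_vZ,v\rangle=v^\top Qv+O(Y)=O(Y)$. Using $\theta\le s$, we conclude that
$$\mathbb E\Delta\Psi=s\mathcal L\Psi-s\theta\|v\|^2+O(s^2Y).$$

*The cross term.* In the same way,
$$\tfrac\theta2\mathbb E\Delta\langle x,v\rangle=\tfrac{s\theta}2\big(\|v\|^2-R-\langle e,v\rangle-\theta\langle x,v\rangle\big)+O(s^2Y).$$
Here $|\langle e,v\rangle|\le E/2+CU$ and $\theta|\langle x,v\rangle|\le Cc_0^{3/2}E\le E/2$.

Adding the last two displays and using (9) gives
$$\mathbb E\Delta\Phi\le-\tfrac12s\theta E+(C-cK)s^2Y+CK^3s\lambda^{5/2}.$$
Fix $K$ so that $cK\ge C$. The identities $\lambda^{5/2}=c_0\theta$ and $s\theta=1-\beta$ give (8). ∎

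### A.4 Lemma A.3

For a preconditioner $P=P(w)$, define all the functions above after the substitution
$$(x,v,g,H)\mapsto\big(P^{-1/2}x,\ P^{1/2}v,\ P^{1/2}g,\ P^{1/2}HP^{1/2}\big),$$
keeping $\lambda,s,\theta$ unchanged. Then $E$ and $\Phi$ are functions of $(x,v,w)$.

**Lemma A.3.** Inequality (8) holds for the truncated masked Adam chain whenever $E\le M$ and $w\in[1/(2\Gamma_0),2\Gamma_0]^d$.

*Proof.* The substitution preserves $R$, $X$ and all signs, and replaces $k_i$ by $k_i/\sqrt{P_{ii}}$. It changes $L$, $\Gamma$ and the smallest eigenvalue by bounded factors. With $P$ frozen, the update becomes (3), so Lemma A.2 applies.

We claim that $\nabla_w\Phi=O(1)$. A relative change of $P^{1/2}$ in a bounded diagonal direction $\Xi$ changes the substituted variables at the rates
$$\dot x=-\Xi x,\qquad\dot v=\Xi v,\qquad\dot H=\Xi H+H\Xi.$$
It follows that
$$\dot W=-W\Xi Q-Q\Xi W,\qquad\dot p=(W-Q)\Xi p,\qquad\tfrac{d}{dt}\langle x,p\rangle=-\tfrac2\lambda\langle p,\Xi p\rangle=O(U).$$
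The quantities $R$ and $\langle x,v\rangle$ do not change. The rates $\dot u,\dot q,\dot b_i$ are $O(1)$, and $\|\dot p\|\lesssim\|p\|$. Hence $E,V,F_1,F_2$ and $KsF_3$ all change at rate $O(1)$, which proves the claim.

The actual step differs from the frozen step by $\Delta w$ in $w$ and by $O(s\|\Delta w\|)$ in $x$. On a regular draw, $\|\Delta w\|\lesssim(1-\beta_2)/s\le c_0\theta$, so the estimates above remain valid. The extra drift is $O(\mathbb E\|\Delta w\|)=O(1-\beta_2)=O(c_0(1-\beta))$. ∎

## B Proof of Theorem 4.1

Choose $M=20(R_0+1)/\delta$. We will then choose $N$ large and finally $c_0$ small.

By Lemma A.1, $|\Phi-(E-\chi(U))|\lesssim\sqrt{c_0}$. Also $0\le\chi(U)\le\log(1+E)$. For a suitable $\varepsilon_1=C\sqrt{c_0}$, the function $\hat\Phi=\Phi+\varepsilon_1$ therefore satisfies
$$0\le E-\log(1+E)\le\hat\Phi\le E+2\varepsilon_1.\tag{10}$$

Let $T_*$ be the first time at which the truncated chain has $E>M$ or $w\notin[1/(2\Gamma_0),2\Gamma_0]^d$. Before $T_*$, Lemma A.3 gives
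$$\mathbb E\Delta\hat\Phi\le-(1-\beta)\big(\tfrac12E-\varepsilon_1\big)\le-(1-\beta)\big(\tfrac12\hat\Phi-2\varepsilon_1\big).$$
Sum the first inequality and iterate the second, using $N\le(1-\beta)T\le2N$. For small $c_0$,
$$\mathbb E\hat\Phi_{T\wedge T_*}+\frac{1-\beta}2\,\mathbb E\sum_{t<T\wedge T_*}E_t\le R_0+1,\tag{11}$$
$$\mathbb E\big[\hat\Phi_T\mathbf 1_{\{T_*>T\}}\big]\le(R_0+1)\exp(-N/2)+4\varepsilon_1.\tag{12}$$

We bound the probabilities of three events.

- **The energy exceeds $M$.** If $E>M\ge3$, then $\hat\Phi\ge M/2$ by (10). By (11), the chain stops this way by time $T$ with probability at most $\delta/10$.
- **The second moment leaves its interval.** The expected total variation of $w$ up to $T\wedge T_*$ is $O(Nc_0)$. So this event has probability $O(Nc_0)$.
- **A draw before $T\wedge T_*$ is irregular.** We have $T\le2Ns^{-8/3}$. By (7), the probability is $O(Ns^{-8/3}\exp(-c/\sqrt s))$. This tends to zero with $c_0$, uniformly in $\kappa$.

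Outside these events, the algorithm agrees with the truncated chain and $T_*>T$. Since $R\le2E$, (11) bounds the expectation of $\bar R_T$ on this event by $4(R_0+1)/N$. By (10), $R(x_T)>\varepsilon$ forces $\hat\Phi_T\ge\varepsilon/2-\log(1+\varepsilon/2)>0$. Markov's inequality and (12) now give (2), for large $N$ and small $c_0$. ∎

## C Proof of Theorem 4.2

For bounded $\kappa$ the claim follows from Theorem 4.1, so we may take $\kappa$ large. Use (3) and its truncated chain with
$$\theta=\tfrac12\sqrt\mu,\qquad s=c_0/\log^2(e\kappa),\qquad T=\lceil N/(s\theta)\rceil.$$
We choose $M$ and $N$ large, then a small constant $\tau$, then $c_0\le\tau^{14}$ small. We assume $\sqrt\mu\le\tau^7$. By (7), truncation changes the mean increments by $O(s^2\mu)$. The probability of an irregular draw before stopping is also negligible.

Let $\Pi$ project onto the flat cluster. Split $E=E_{\rm lo}+E_{\rm hi}$ between the two clusters, and stop when either part exceeds $M$. Note that $\|\Pi G\|\lesssim\sqrt\mu$ and $\|G\|^2+v^\top Hv\gtrsim E_{\rm hi}$.

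▶ **The sharp cluster.** By (4) and (5),
$$\begin{aligned}\mathcal LE_{\rm hi}&\le-cD+C\sqrt\mu,\\\mathcal L\langle v,\psi(G)\rangle&\le-c\|G\|^3+C\sqrt D,\\-\mathcal L\langle G,v\rangle&\le2\|G\|^2-cE_{\rm hi}+C\sqrt D.\end{aligned}$$
Let $\Phi_{\rm hi}=E_{\rm hi}+\tau^4\langle v,\psi(G)\rangle-\tau^5\langle G,v\rangle=E_{\rm hi}+O(\tau^4)$. Maximizing over $D$ and $\|G\|$ gives $\mathcal L\Phi_{\rm hi}\le-c\tau^5E_{\rm hi}+C\tau^7$. The first two derivatives of $\Phi_{\rm hi}$ are bounded, so friction and discretization add $O(s\theta+s^2)$. Hence
$$\mathbb E\Delta\Phi_{\rm hi}\le-cs\tau^5E_{\rm hi}+Cs\tau^7.\tag{13}$$
Iterating as in (12), the expectation of $E_{\rm hi}$ at time $T$, on the event of no stopping, is $O(\tau^2)$.

To exclude an excursion we use an exponential drift argument [15]. We have $|\Delta\Phi_{\rm hi}|\lesssim\sqrt s$ and $\mathbb E(\Delta\Phi_{\rm hi})^2\lesssim s^2$. When $\Phi_{\rm hi}\ge\tau$, (13) gives
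$$\mathbb E\exp(\Delta\Phi_{\rm hi}/\sqrt s)\le1-c\sqrt s\,\tau^6+Cs\le1.$$
When $\Phi_{\rm hi}<\tau$, the next value of $\exp(\Phi_{\rm hi}/\sqrt s)$ is at most $C\exp(\tau/\sqrt s)$. For $M\ge R_0+3$, the probability of stopping through $E_{\rm hi}>M$ is therefore at most $(1+CT)\exp(-1/\sqrt s)$. This tends to zero with $c_0$, uniformly in $\kappa$.

▶ **The flat cluster.** Let $\Phi_{\rm lo}=E_{\rm lo}+\frac\theta2\langle x,\Pi v\rangle$. Since $\theta|\langle x,\Pi v\rangle|\le E_{\rm lo}/2$, it lies between $\frac34E_{\rm lo}$ and $\frac54E_{\rm lo}$. Expanding (3), with $\|\Pi g\|\lesssim\sqrt\mu X$, gives
$$\mathbb E\Delta\Phi_{\rm lo}\le-\tfrac34s\theta E_{\rm lo}+Cs\theta(\|e\|+s).$$
Here $\|e\|\lesssim\sqrt{E_{\rm hi}}+\sqrt\mu\le E_{\rm hi}/\tau+2\tau$. Put $\Phi=\Phi_{\rm lo}+C_1\theta\tau^{-6}\Phi_{\rm hi}$ for a large constant $C_1$. Then $\Phi=\Phi_{\rm lo}+O(\tau)$, and (13) gives
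$$\mathbb E\Delta\Phi\le-s\theta\big(\tfrac12E-C\tau\big).$$

Shift $\Phi$ by $O(\tau)$ to make it nonnegative, and sum as in (11). The probability of stopping through $E_{\rm lo}>M$ is at most $2(R_0+1)/M$. On the event of no stopping, the expectation of $\bar R_T$ is at most $4(R_0+1)/N$. Iterating as in (12), the expectation of $E_{\rm lo}$ at time $T$ on that event is at most $2(R_0+1)\exp(-2N/5)+O(\tau)$. Markov's inequality gives (2). ∎

## D Proof of Theorem 4.3

In this appendix all constants are absolute. Put $y_t=H^{1/2}x_t$ and $\zeta_t=H^{-1/2}a_t$, and let
$$\mathsf A=\eta(1-\beta)H^{1/2}PH^{1/2},\qquad T_\beta=\min\{T,(1-\beta)^{-1}\}.$$
Then $H^{-1/2}g_t=y_t+z_t$, where
$$z_t=\zeta_t\xi_t+(\zeta_t\zeta_t^\top-I)y_t.$$
The two parts of $z_t$ are uncorrelated martingale differences. The additive part has conditional covariance $I$, and the multiplicative part has conditional covariance at most $2\|y_t\|^2I$.

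Let $b=0$ for heavy-ball momentum and $b=\beta$ for Nesterov momentum. Solving the linear recursion gives
$$y_t=y_0-\sum_{k<t}\pi_{t-1-k}(\mathsf A)(y_0+z_k),\tag{14}$$
where
$$\sum_{k\ge0}\pi_k(a)r^k=\frac{a(1+b-br)}{1-(1+\beta-a-ab)r+(\beta-ab)r^2}.\tag{15}$$
Write $\Sigma_n=\sum_{k<n}\|\pi_k(\mathsf A)\|_F^2$. Fix a small $c_*>0$, set $\varepsilon_*=10^{-6}c_*/4$, and assume $\Pr(\|y_T\|^2\le\varepsilon_*)\ge\frac12$.

▶ **Step 1: $\Sigma_T\le c_*$.** Otherwise, let $n\le T$ be the first index with $\Sigma_n>c_*$. Let $\tilde y$ be the run that starts from the zero state and uses the last $n$ samples.

Condition on all features and on the earlier label noises. Then $y_T$ is a fixed vector plus the centered Gaussian vector $\tilde y_n$. Anderson's inequality [16] states that translating a centered Gaussian vector cannot increase the probability of a centered ball. Hence $\Pr(\|\tilde y_n\|^2\le\varepsilon_*)\ge\frac12$.

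By (14) and induction, $\mathbb E\|\tilde y_t\|^2\le2c_*$ for $t<n$. The multiplicative part of $\tilde y_n$ therefore has second moment at most $4c_*\Sigma_n$.

Every nonzero centered Gaussian vector $Z$ satisfies
$$\Pr\big(\|Z\|^2\le\tau\,\mathbb E\|Z\|^2\big)\le\sqrt{e\tau}.$$
This follows from Markov's inequality and $\mathbb E\exp(-t\|Z\|^2)\le(1+2t\,\mathbb E\|Z\|^2)^{-1/2}$. Apply it with $\tau=10^{-3}$, first to the label noises given the features and then to the features. With probability at least $0.89$, the additive part of $\tilde y_n$ has squared norm above $10^{-6}\Sigma_n$.

For small $c_*$, Markov's inequality applied to the multiplicative part now gives $\Pr(\|\tilde y_n\|^2>\varepsilon_*)\ge\frac34$. This is a contradiction.

▶ **Step 2: $a=\|\mathsf A\|$ satisfies $aT_\beta\le2$.** Step 1 gives $a\le\sqrt{c_*}$. Suppose $aT_\beta>2$. Then $n=\lceil1/a\rceil\le T$ and $1-\beta\le a$.

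Define $\vartheta\in(0,\pi)$ by $2\cos\vartheta=2-a$, and let $\varphi_k=\cos(k\vartheta)(1-k/n)_+^2$. Clear the denominator in (15) and pair the coefficients with $\varphi_k$. This gives
$$\sum_{k<n}\pi_k(a)\Big[\varphi_k-(2-a)\varphi_{k+1}+\varphi_{k+2}+(1-\beta+ab)(\varphi_{k+1}-\varphi_{k+2})\Big]=a(1+b-b\varphi_1)\ge a.$$
Each bracket is $O(n^{-2}+\vartheta/n+a\vartheta+a/n)=O(a^{3/2})$. Cauchy–Schwarz then gives $a\le C\sqrt{c_*}\,a$, which is false for small $c_*$.

▶ **Step 3: The flat component barely moves.** Since $H_{ii}=1$,
$$\|H^{1/2}PH^{1/2}\|=\|P^{1/2}HP^{1/2}\|\ge\|P\|,\qquad y_0^\top H^{1/2}PH^{1/2}y_0\le\mu\|P\|.$$
Thus $y_0^\top\mathsf Ay_0\le a/\kappa$. Let $u$ be the projection of $y_0$ onto the eigenspaces of $\mathsf A$ with eigenvalues $a'\le2a/\kappa$. Then $\frac12\le\|u\|^2\le1$.

For $0<a'\le1$, both characteristic roots of (15) lie in the closed unit disk, and the smaller has modulus at most $\sqrt\beta$. Hence, for $k<T$ and $a'\le2a/\kappa$,
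$$|\pi_k(a')|\le3a'\sum_{j\le k}\beta^{j/2}\le6a'T_\beta\le24/\kappa.$$

By (14), Step 1 and induction, $\mathbb E\|y_t\|^2\le9T$ for $t\le T$. Consequently
$$\mathbb E\langle u,y_T\rangle\ge\|u\|^2(1-24T/\kappa),\qquad\operatorname{Var}\langle u,y_T\rangle\le T(24/\kappa)^2(1+18T).$$
If $T\le c\kappa$ for a small $c$, Chebyshev's inequality gives $\Pr(\|y_T\|\ge\frac14)>\frac12$. This contradicts the assumption. ∎

## E Proof of Theorem 4.4

Rescale so that $\alpha=1$. Constants may now depend on $\gamma$. Put $s^2=\eta(1-\beta)$ and $T_\beta=\min\{T,(1-\beta)^{-1}\}$. Call a run *successful* if $\bar R_T\le\frac1{20}$. Since $R(x_0)=1$, success requires $T\ge20$.

On each of the two five-dimensional eigenspaces, $y=H^{1/2}x$ and $v=-sm/(1-\beta)$ obey
$$v_{t+1}=\beta v_t-\omega(y_t+\xi_t),\qquad y_{t+1}=y_t+\omega\phi_tv_{t+1}.\tag{16}$$
Here $\omega$ is $s$ times the square root of the eigenvalue.

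▶ **The flat eigenspace.** In a successful run, this component of $y$ travels a distance at least $\frac12$. By (16), the distance it travels is at most
$$s^2\mu\Big(T_\beta\sum_{t<T}\|y_t\|+\sum_{t<T}\Big\|\sum_{j<t}\beta^{t-1-j}\xi_j\Big\|\Big).$$
The first sum is at most $T$ on success. The second has expectation at most $T\sqrt{5T_\beta}$. Markov's inequality therefore gives $s^2\mu TT_\beta\gtrsim1$.

From now on, $y,v,\xi$ refer to the sharp eigenspace, where $\omega\ge s$. It suffices to prove $\omega^2T_\beta\lesssim\log T$, since then $T\log T\gtrsim\kappa$. We may assume $\omega^2T_\beta\ge1$. Thus $1-\beta\le\omega^2$ and $1/T\le\omega^2$.

▶ **Success bounds the velocity.** With probability at least $0.95$, we have $\sum_{t<T}\|\xi_t\|^2\le100T$. Consider a successful run with this property, and let $I_t=\langle y_t,v_t\rangle$. By (16),
$$\omega\phi_t\|v_{t+1}\|^2=I_{t+1}-\beta I_t+\omega\langle y_t,y_t+\xi_t\rangle.$$
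Since $\|v_t\|\le\|y_t-y_{t-1}\|/(\gamma\omega)$, we have $\sum_{t<T}|I_t|\lesssim T/\omega$. So some $n\in[T/2,T)$ has $|I_n|\lesssim1/\omega$. Summing the identity over $t<n$ gives
$$\sum_{t\le T/2}\|v_t\|^2\lesssim\omega^{-2}+(1-\beta)T\omega^{-2}+T\lesssim T.\tag{17}$$

▶ **A scalar mask cannot remove area.** Let $\mathcal A_t=\|y_t\wedge v_t\|$ be the area spanned by $y_t$ and $v_t$. Whatever $\phi_t$ is, (16) gives
$$\mathcal A_{t+1}=\|y_t\|\,\|\beta v_t^\perp-\omega\xi_t^\perp\|,$$
where $\perp$ denotes projection onto the four-dimensional orthogonal complement of $y_t$.

For $z\in\mathbb R^4$ and $\xi\sim N(0,I_4)$,
$$\mathbb E\|z+\omega\xi\|^{-1}\le(\|z\|^2+\omega^2)^{-1/2}.$$
To see this, let $F(t)=\mathbb E\|z+\sqrt t\,\xi\|^{-1}$. The Laplacian of $\|z\|^{-1}$ in $\mathbb R^4$ is $-\|z\|^{-3}$. The heat equation and Jensen's inequality give $F'\le-F^3/2$, that is, $(F^{-2})'\ge1$.

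It follows that
$$\mathcal A_t^{-1}\prod_{j=2}^{t-1}\big(\beta^2+\omega^2/\|v_j\|^2\big)^{1/2},\qquad t\ge2,$$
is a supermartingale. Its initial mean is $O(\omega^{-3})=O(T^{3/2})$, because $\mathcal A_2\ge\gamma\omega^3\|\xi_0\|\|\xi_1^\perp\|$. With probability at least $0.95$, its value at time $n=\lfloor T/2\rfloor$ is $O(T^{3/2})$.

Success has probability at least $\frac12$, so some successful run satisfies both this bound and (17). On that run, $\mathcal A_n\lesssim T$. The function $z\mapsto\log(\beta^2+\omega^2/z)$ is convex and decreasing. Jensen's inequality and (17) give
$$(\beta^2+\omega^2/C)^{(n-2)/2}\lesssim T^{5/2}.$$
Hence $\omega^2\lesssim(1-\beta)+(\log T)/T$, and so $\omega^2T_\beta\lesssim\log T$. ∎
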